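# Divergences and Kernels on Markov Sources under Finite-State Data Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jensen-Shannon (JS) divergence between distributions obeys the data processing inequality and yields positive definite kernels. We determine what remains of these two properties for stationary irreducible Markov sources on finite alphabets, processed by finite-state channels with finite delay.

Consider families of sources whose members share a transition graph. We prove that one family simulates another exactly if its Rényi divergence rates are uniformly larger, and only if they are at least as large. Hence every continuous divergence obeying data processing is a nondecreasing function of these rates, with no additivity assumed. A twice continuously differentiable $f$-divergence has a data processing extension to such sources if and only if it is a mixture of Tsallis relative entropies. The JS divergence has none.

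We then prove two impossibility theorems. A kernel obeying data processing can only detect whether two sources on a common graph are equal. A continuous kernel on all sources that is invariant under reversible processing is constant.

**Keywords:** positive definite kernels, Markov sources, data processing, Rényi divergence rate, Tsallis relative entropy, Jensen-Shannon divergence

## 1. Introduction

A common way to apply kernel methods to structured data is to fit a probability distribution to each datum and compare the distributions. The JS divergence suits this purpose for two reasons. It is a squared Hilbertian metric, so it gives positive definite kernels (Fuglede, 2005; Hein and Bousquet, 2005). It also obeys the data processing inequality. In particular, it is invariant under sufficient statistics, the requirement on which information geometry rests (Chentsov, 1982; Schwachhöfer et al., 2017).

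Sequential data call for stochastic processes instead of distributions. Martins et al. (2009) built Jensen-Tsallis kernels between processes from the laws of windows of length $k$. They also found two obstacles to a per-symbol version. The conditional JS divergence of El-Yaniv et al. (1998) does not give a positive definite kernel (their Proposition 41), and it tends to zero for all pairs of sources as $k\to\infty$ (their Section 5.4). These findings concern particular formulas, and leave open whether a better formula exists.

This paper settles that question for all formulas at once, taking data processing to mean the action of a finite-state channel with finite delay. Our contributions are the following. All but the last concern Markov sources that share a transition graph.

- A comparison theorem. Uniformly larger Rényi rates suffice for exact simulation of one family of sources by another, and weakly larger rates are necessary (Theorem 6).
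- A description of all continuous divergences obeying data processing, for any number of arguments (Corollary 8).
- A characterization of mixtures of Tsallis relative entropies as the only $C^2$ $f$-divergences that extend to Markov sources with data processing (Theorem 9).
- A proof that a kernel obeying data processing has the form $a+b\,\mathbf 1\{P=Q\}$. No continuity is assumed, and there is a version for data processing up to a constant factor (Theorem 13, Corollary 14).
- A proof that a continuous kernel on all Markov sources is constant as soon as it is invariant under reversible processing (Theorem 16).

The closest earlier work concerns independent samples. Mu et al. (2021) showed that Rényi divergences govern Blackwell's (1953) order on many independent copies of a pair of distributions, and they classified the *additive* monotone divergences. Farooq et al. (2024) extended the comparison to any finite number of distributions. We use their theorem, which already gives Theorem 6 for i.i.d. sources. For Markov chains, Rached et al. (2001) computed the Rényi rates, and Wolfer and Watanabe (2024) studied embeddings that preserve the information geometry. We know of no earlier result that excludes all monotone, or all invariant, kernels between processes.

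Section 2 introduces experiments, sources, and rates. Section 3 proves the comparison theorem, and Section 4 treats $f$-divergences. Section 5 contains the results on kernels, and Section 6 concludes. Two proofs are deferred to appendices.

## 2. Experiments, Sources, and Rényi Rates

We first recall the comparison of finite experiments, and then set up its counterpart for Markov sources.

### 2.1 Experiments

Fix $m\ge2$. An *experiment* is a tuple $\mathbf p=(p_1,\dots,p_m)$ of strictly positive distributions on one finite set. We write $\mathbf p\to\mathbf q$ if a single stochastic matrix maps $p_\theta$ to $q_\theta$ for every $\theta$. Tensor products are taken componentwise.

Let $H=\{\alpha\in\mathbb R^m:\sum_\theta\alpha_\theta=1\}$, with unit vectors $e_1,\dots,e_m$. Let $\mathcal A$ consist of those $\alpha\in H$, other than the unit vectors, that either are nonnegative or have exactly one positive coordinate. Put $w(\alpha)=\max_\theta\alpha_\theta-1$. If $\alpha\in\mathcal A$ and $\alpha_\theta$ is a largest coordinate, then

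$$\sum_{\ell\ne\theta}|\alpha_\ell|=|w(\alpha)|,\qquad \|\alpha-e_\theta\|_1=2|w(\alpha)|. \tag{1}$$

The *multivariate Rényi divergences* $r_\alpha$, for $\alpha\in\mathcal A$, are defined by

$$\psi_{\mathbf p}(\alpha)=\ln\sum_x\prod_\theta p_\theta(x)^{\alpha_\theta},\qquad r_\alpha(\mathbf p)=\frac{\psi_{\mathbf p}(\alpha)}{w(\alpha)}.$$

They are nonnegative, additive under $\otimes$, and nonincreasing under $\to$. The function $\psi_{\mathbf p}$ is convex on $H$ and vanishes at the unit vectors.

For $m=2$ we index by $s$, where $\alpha=(s,1-s)$. For $s\ge1/2$, $r_s$ is the usual Rényi divergence of order $s$. For $s\le1/2$, it is the divergence of order $1-s$ with the arguments exchanged. Since Rényi divergences increase with the order, $r_s\ge r_{1/2}$.

**Theorem 1 (Farooq et al., 2024; Mu et al., 2021, for $m=2$)** *If $\inf_{\alpha\in\mathcal A}\,(r_\alpha(\mathbf p)-r_\alpha(\mathbf q))>0$, then $\mathbf p^{\otimes N}\to\mathbf q^{\otimes N}$ for all sufficiently large $N$.*

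The published statement requires strict inequality for every $r_\alpha$, for the pairwise Kullback-Leibler (KL) divergences, and for the tropical divergences. The last two kinds are limits of the $r_\alpha$, so a uniform gap implies all of these conditions.

For $0<\eta\le1/m$, let $\mathbf b^\eta$ be the experiment on $\{1,\dots,m\}$ with $b^\eta_\theta(\ell)=\eta$ for $\ell\neq\theta$. This is randomized response. Part (c) below is a form of its well-known extremality (Kairouz et al., 2015).

**Lemma 2** *Let $\eta<1/m$, and suppose $|\ln(p_\theta(x)/p_\ell(x))|\le L$ for all $\theta,\ell,x$. Then:*

*(a) $r_\alpha(\mathbf p)\le L$ for all $\alpha\in\mathcal A$;*

*(b) $\inf_{\mathcal A}r_\alpha(\mathbf b^\eta)>0$;*

*(c) $\mathbf b^\eta\to\mathbf p$ if $\eta\le e^{-L}/m$.*

**Proof** Let $\alpha_\theta$ be a largest coordinate of $\alpha$.

(a) We have $\prod_\ell p_\ell^{\alpha_\ell}=p_\theta\prod_{\ell\ne\theta}(p_\ell/p_\theta)^{\alpha_\ell}$. By (1), $|\psi_{\mathbf p}(\alpha)|\le L|w(\alpha)|$.

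(b) Write $\psi=\psi_{\mathbf b^\eta}$. If $w(\alpha)>0$, Jensen's inequality gives $\psi(\alpha)\ge\sum_{\ell\ne\theta}|\alpha_\ell|\,\mathrm{KL}(b^\eta_\theta\|b^\eta_\ell)$. So $r_\alpha\ge \mathrm{KL}(b^\eta_1\|b^\eta_2)$.

If $w(\alpha)<0$, the second largest coordinate satisfies $\alpha_\ell\ge|w(\alpha)|/(m-1)$. The point $\alpha$ is a convex combination of unit vectors and of $(e_\theta+e_\ell)/2$, the latter with weight $2\alpha_\ell$. By convexity, $r_\alpha\ge-2\psi((e_1+e_2)/2)/(m-1)>0$.

(c) Map the letter $\ell$ to the distribution $(p_\ell-\eta\sum_\theta p_\theta)/(1-m\eta)$, which is nonnegative. Averaging over $\ell\sim b^\eta_\theta$ gives $p_\theta$. ∎

### 2.2 Sources and Finite-State Channels

**Definition 3** *A* source *is the law of a stationary irreducible Markov chain $(X_t)_{t\ge1}$ on a finite alphabet. We identify it with its transition matrix, whose support is its* graph. *A* family *is a tuple $\mathbf P=(P_1,\dots,P_m)$ of sources. It is* regular *if its members have the same alphabet and graph.*

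Periodic chains are allowed. Chains of higher order are represented, as usual, by their overlapping blocks.

**Definition 4** *A* finite-state channel *has a finite state set, an initial state drawn independently of the input, and probabilities $W(y,z'\mid x,z)$ of writing $y$ and moving to state $z'$ on reading $x$ in state $z$. We say that $\mathbf P$* simulates *$\mathbf Q$, written $\mathbf P\succeq\mathbf Q$, if there are a finite-state channel and a delay $\tau\ge0$ with the following property. For every $\theta$, if the input has law $P_\theta$, then the output $(Y_{t+\tau})_{t\ge1}$ has law $Q_\theta$. Two families are* equivalent *if each simulates the other.*

The relation $\succeq$ is reflexive and transitive. Some restriction on the channel is needed, because distinct sources are mutually singular. A channel that saw the entire input could identify the source and then output anything.

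### 2.3 Rényi Rates

For a regular family and $\alpha\in H$, let $A_\alpha(x,y)=\prod_\theta P_\theta(x,y)^{\alpha_\theta}$ on the edges of the graph, and $A_\alpha(x,y)=0$ elsewhere. Let $\Psi(\alpha)$ be the logarithm of its spectral radius. By the Perron-Frobenius theorem, $\Psi$ is smooth, and

$$R_\alpha(\mathbf P):=\frac{\Psi(\alpha)}{w(\alpha)}=\lim_{n\to\infty}\frac1n\,r_\alpha\big(\text{laws of }X_1,\dots,X_n\big),\qquad\alpha\in\mathcal A. \tag{2}$$

For a regular pair, put $R^-=\inf_sR_s=R_{1/2}$ and $R^+=\sup_sR_s$. Lemma 2(a) gives $R^+<\infty$. If $P\ne Q$, then $A_{1/2}\le(P+Q)/2$ entrywise, with strict inequality somewhere, so $R^-(P,Q)>0$.

Cut a trajectory at the times $1,n+1,2n+1,\dots$. We call the letters at these times the *skeleton*, and the words strictly between them the *bridges*. Given the skeleton, the bridges are independent. The law of a bridge depends only on its *type*, the pair $(u,v)$ of adjacent skeleton letters. For a regular family, the laws of a bridge of a possible type $(u,v)$ form an experiment $\mathbf p_n^{uv}$.

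**Lemma 5** *As $n\to\infty$, $r_\alpha(\mathbf p_n^{uv})/n\to R_\alpha(\mathbf P)$, uniformly over $\alpha\in\mathcal A$ and over the possible types.*

The proof is in Appendix A.

## 3. Comparison of Markov Sources

This section shows that the Rényi rates decide simulation, apart from boundary cases, and derives the form of all continuous monotone divergences.

### 3.1 The Simulation Theorem

**Theorem 6** *Let $\mathbf P$ and $\mathbf Q$ be regular families of $m$ sources, possibly on different graphs.*

*(i) If $\mathbf P\succeq\mathbf Q$, then $R_\alpha(\mathbf P)\ge R_\alpha(\mathbf Q)$ for all $\alpha\in\mathcal A$.*

*(ii) If $\inf_{\alpha\in\mathcal A}\,(R_\alpha(\mathbf P)-R_\alpha(\mathbf Q))>0$, then $\mathbf P\succeq\mathbf Q$.*

**Proof** (i) A stochastic matrix independent of $\theta$ maps $X_1,\dots,X_{n+\tau}$ to $Y_{\tau+1},\dots,Y_{\tau+n}$. Apply the monotonicity of $r_\alpha$ and (2).

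(ii) The channel will turn input bridges into independent samples of two fixed experiments. It will spend one kind on the output skeleton and the other on the output bridges.

*The two experiments.* Let $2\delta$ be the infimum in the hypothesis. The nonzero entries of $Q_\theta^n$ are bounded below uniformly in $n$. By Lemma 2(c), there is therefore one $\mathbf b=\mathbf b^\eta$, with $\eta<1/m$, that can be converted into the tuple of stationary distributions of $\mathbf Q$, and into $(Q_\theta^n(u,\cdot))_\theta$ for every $n$ and $u$. Let $\beta_->0$ and $\beta_+<\infty$ be the infimum and supremum of $r_\alpha(\mathbf b)$.

Let $\mathbf q_n^{0}$ be any one of the bridge experiments of $\mathbf Q$, and put

$$\mathbf g=\mathbf q_n^{0}\otimes\mathbf b^{\otimes\lfloor\delta n/\beta_+\rfloor}.$$

By Lemma 5, uniformly in $\alpha$ and in the types,

$$r_\alpha(\mathbf p_n^{uv})-r_\alpha(\mathbf g\otimes\mathbf b\otimes\mathbf b)\ge\delta n-o(n),\qquad r_\alpha(\mathbf g)-r_\alpha(\mathbf q_n^{u'v'})\ge\frac{\delta\beta_-}{\beta_+}\,n-o(n).$$

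Fix $n$ for which both lower bounds are positive. There are finitely many types, so Theorem 1 gives one $N$ such that, for all types,

$$(\mathbf p_n^{uv})^{\otimes N}\to(\mathbf g\otimes\mathbf b\otimes\mathbf b)^{\otimes N},\qquad \mathbf g^{\otimes N}\to(\mathbf q_n^{u'v'})^{\otimes N}. \tag{3}$$

By Lemma 2(a,b) and Theorem 1, a large enough power of $\mathbf b$ can be converted into any given experiment. Fix $J$ such that $\mathbf b^{\otimes J}$ can be converted into $\mathbf g$ and into each $\mathbf q_n^{u'v'}$.

Let $c$ be $N$ times the larger of the numbers of input and output types. Choose $M$ with

$$2(M-c)\ge M+1+2cJ. \tag{4}$$

The channel works on frames of $M$ consecutive bridges. Successive frames share a skeleton letter.

*Reading a frame.* Group the input bridges into batches of $N$ of equal type. At most $c$ bridges are left over. Apply the first conversion in (3) to each batch, and keep exactly $M-c$ samples of $\mathbf g$ and $2(M-c)$ samples of $\mathbf b$.

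Suppose the input has law $P_\theta$. Conditionally on the entire input skeleton, the samples from all frames are independent, with laws $g_\theta$ and $b_\theta$. This conditional law does not depend on the skeleton, so it is also the unconditional law.

*Writing a frame.* Use $cJ$ samples of $\mathbf b$ to bring the number of samples of $\mathbf g$ up to $M$. Use $M$ more to draw the next $M$ output skeleton letters, each from the row of $Q_\theta^n$ indexed by the previous one. In the first frame, use one more for the stationary initial letter.

The types of the output bridges are now known. Group them into batches of $N$ of equal type, and fill these using the second conversion in (3). Fill the at most $c$ remaining bridges using $J$ fresh samples of $\mathbf b$ each. By (4), there are enough samples.

The output skeleton is a stationary chain with matrix $Q_\theta^n$. Given this skeleton, the bridges are independent and have the correct laws. Hence the output has law exactly $Q_\theta$. No step uses $\theta$. The channel writes one frame while reading the next, so its memory and delay are finite. ∎

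### 3.2 Monotone Divergences

**Definition 7** *A* divergence *is a real-valued function $D$ on regular families of $m$ sources. It is* monotone *if $\mathbf P\succeq\mathbf Q$ implies $D(\mathbf P)\ge D(\mathbf Q)$. It is* continuous *if, on each graph, it is continuous in the transition probabilities.*

**Corollary 8** *A continuous divergence $D$ is monotone if and only if it is a nondecreasing function of the Rényi rates, that is,*

$$R_\alpha(\mathbf P)\ge R_\alpha(\mathbf Q)\ \text{ for all }\alpha\in\mathcal A\quad\Longrightarrow\quad D(\mathbf P)\ge D(\mathbf Q).$$

**Proof** Sufficiency is Theorem 6(i). Conversely, let $D$ be monotone and let the rates be ordered as stated. Let $\mathbf B^\eta$ be the i.i.d. family with letter distributions $\mathbf b^\eta$. Rates add under independent products. So Lemma 2(b) and Theorem 6(ii) give $D(\mathbf P\otimes\mathbf B^\eta)\ge D(\mathbf Q)$ for $\eta<1/m$.

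Let $\eta\uparrow1/m$. The graph stays fixed, and $\mathbf P\otimes\mathbf B^{1/m}$ is equivalent to $\mathbf P$. Continuity gives $D(\mathbf P)\ge D(\mathbf Q)$. ∎

Thus a continuous monotone divergence need not be extensive (additive), but it is always a function of extensive ones.

## 4. A Characterization of Tsallis Relative Entropies

We now determine which classical divergences extend to sources. From here on, $m=2$.

For a convex $f$ on $(0,\infty)$ with $f(1)=0$, let $D_f(p,p')=\sum_xp'(x)f(p(x)/p'(x))$. The functions $f_s(t)=(t^s-1-s(t-1))/(s(s-1))$, for $s\in\mathbb R$, give

$$T_s(p,p')=\frac{\sum_xp(x)^sp'(x)^{1-s}-1}{s(s-1)},$$

with limits taken at $s=0,1$. For $s>0$, $sT_s$ is the Tsallis relative entropy of index $s$. The identity $T_s(p,p')=T_{1-s}(p',p)$ accounts for the other indices.

**Theorem 9** *Let $f$ be twice continuously differentiable. Some monotone divergence equals $D_f$ on regular pairs of i.i.d. sources if and only if*

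$$D_f=\int_{\mathbb R}T_s\,d\nu(s)$$

*for a nonnegative measure $\nu$ with $\int t^s\,d\nu(s)=t^2f''(t)$ for all $t>0$.*

**Proof** Given $\nu$, define

$$D(P,Q)=\int\frac{e^{\Psi(s)}-1}{s(s-1)}\,d\nu(s).$$

The integral is finite, since $\Psi$ is smooth, vanishes at $0$ and $1$, and grows at most linearly. As $w$ and $s(s-1)$ have the same sign, the integrand is an increasing function of $R_s$ for $s\neq0,1$. So it is monotone by Theorem 6(i), and by continuity also at $s=0,1$. On i.i.d. sources it equals $T_s$.

Conversely, suppose that a monotone extension exists. Let $\mathbf p,\mathbf q$ be experiments with $T_s(\mathbf p)\ge T_s(\mathbf q)$ for all $s$. Then $r_s(\mathbf p)\ge r_s(\mathbf q)$. As in Corollary 8, $D_f(\mathbf p\otimes\mathbf b^\eta)\ge D_f(\mathbf q)$ for $\eta<1/2$, and hence $D_f(\mathbf p)\ge D_f(\mathbf q)$.

A finitely supported probability measure $\mu$ on $(0,\infty)$ with mean one defines an experiment by $p'(t)=\mu(t)$ and $p(t)=t\mu(t)$. For this experiment, $D_f=\int f\,d\mu$. Any finitely supported signed measure $\sigma$ with $\int d\sigma=\int t\,d\sigma=0$ is a positive multiple of a difference of two such measures. Therefore, for every such $\sigma$,

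$$\int f_s\,d\sigma\ge0\ \text{ for all }s\quad\Longrightarrow\quad\int f\,d\sigma\ge0. \tag{5}$$

For $\delta>0$, define

$$(\Delta_\delta g)(x)=g(e^{x+\delta})-(1+e^\delta)g(e^x)+e^\delta g(e^{x-\delta}).$$

This operator annihilates $g(t)=1$ and $g(t)=t$, and

$$(\Delta_\delta f_s)(x)=\frac{(e^{s\delta}-1)(1-e^{(1-s)\delta})}{s(s-1)}\,e^{sx}.$$

The coefficient of $e^{sx}$ is nonnegative for every $s$. Given real numbers $c_j$ and $x_j$, define $\sigma$ by

$$\int g\,d\sigma=\sum_{j,k}c_jc_k(\Delta_\delta g)(x_j+x_k).$$

Then $\int f_s\,d\sigma$ is a nonnegative multiple of $(\sum_jc_je^{sx_j})^2$, so (5) applies.

As $\delta\to0$, $\delta^{-2}(\Delta_\delta f)(x)\to h(x):=e^{2x}f''(e^x)$. Hence $\sum_{j,k}c_jc_kh(x_j+x_k)\ge0$. By the Bernstein-Widder theorem, a continuous function on $\mathbb R$ with this property has the form $h(x)=\int e^{sx}d\nu(s)$ with $\nu\ge0$ (Widder, 1941, Chapter VI).

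Finally, $t^2f_s''(t)=t^s$. So $f-\int f_s\,d\nu$ is a multiple of $t-1$, which contributes nothing to $D_f$. ∎

**Corollary 10** *For any weights $(\pi,1-\pi)$ with $0<\pi<1$, no monotone divergence equals the JS divergence on i.i.d. sources.*

**Proof** Here $t^2f''(t)=\pi(1-\pi)t/(\pi t+1-\pi)$. As a function of $\ln t$, this is bounded and nonconstant, hence not convex. But $\int t^s\,d\nu(s)$ is convex in $\ln t$. ∎

## 5. Kernels between Markov Sources

The squared Hellinger distance is a multiple of $T_{1/2}$, so it does extend. One extension is $1-e^{\Psi(1/2)}$, which Daskalakis et al. (2018) use for testing Markov chains. This section shows that negative definiteness is lost, for this and every other extension.

We use the terms positive definite (pd) and negative definite (nd) as in Berg et al. (1984). An nd kernel that vanishes on the diagonal has the form $\|\Phi(P)-\Phi(Q)\|^2$ for a map $\Phi$ into a Hilbert space.

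### 5.1 Every Finite Metric Occurs

The next construction applies the exponential mechanism of McSherry and Talwar (2007) to Fréchet's embedding of a metric space by its distance functions.

**Lemma 11** *Let $\rho$ be a metric on $\{1,\dots,N\}$. For every $n$, there are sources $S^n_1,\dots,S^n_N$ on a common graph such that*

$$|R_s(S_i^n,S_j^n)-\rho(i,j)|\le\frac{2\ln N}{n}\qquad\text{for all } s,i,j.$$

**Proof** Let $p_i(l)=e^{-n\rho(i,l)}/Z_i$, where the normalizing constant satisfies $1\le Z_i\le N$. The source $S_i^n$ repeatedly draws $l\sim p_i$ and emits $(l,1),\dots,(l,n)$, starting at a uniformly random phase. Then $R_s(S_i^n,S_j^n)=r_s(p_i,p_j)/n$.

The triangle inequality gives

$$|\ln(p_i(l)/p_j(l))|\le n\rho(i,j)+\ln N,\qquad \sum_l\sqrt{p_i(l)p_j(l)}\le Ne^{-n\rho(i,j)/2}.$$

By Lemma 2(a), the first bound yields $r_s\le n\rho(i,j)+\ln N$. The second yields $r_s\ge r_{1/2}\ge n\rho(i,j)-2\ln N$. ∎

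**Proposition 12** *For every monotone divergence $D$, there is a nondecreasing $\varphi:(0,\infty)\to\mathbb R$ such that*

$$\varphi(R^-(P,Q))\le D(P,Q)\le\varphi(t)\qquad\text{whenever } P\ne Q \text{ and } t>R^+(P,Q).$$

*For every finite metric $\rho$, $D(S_i^n,S_j^n)\to\varphi(\rho(i,j))$ whenever $i\neq j$ and $\varphi$ is continuous at $\rho(i,j)$.*

**Proof** Put $\varphi(t)=\sup\{D(P,Q):R^+(P,Q)<t\}$. The upper bound is immediate. By Theorem 6(ii), a pair with $R^-\ge t$ simulates every pair in this supremum. This gives the lower bound. Such pairs exist by Lemma 11, so $\varphi(t)$ is finite. The last assertion follows from the two bounds and Lemma 11. ∎

### 5.2 Monotone Kernels

So a monotone divergence approximates a fixed transform of every finite metric, up to the jumps of that transform. Expander graphs prevent this in a Hilbert space unless the transform is constant. This use of expanders goes back to Linial et al. (1995).

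**Theorem 13** *Let $D$ be a divergence that, on each graph, is nd and vanishes on the diagonal. Suppose that, for some $C\ge1$ and all regular pairs,*

$$(P,Q)\succeq(P',Q')\quad\Longrightarrow\quad D(P',Q')\le C\,D(P,Q).$$

*Then $D(P',Q')\le C^2D(P,Q)$ for all regular pairs with $P\ne Q$. In particular, if $D$ is continuous, then $D=0$.*

**Proof** Fix the two pairs and $\lambda\in(0,1)$. For some degree $d$, there are arbitrarily large connected $d$-regular graphs whose second largest adjacency eigenvalue is at most $\lambda d$ (Lubotzky et al., 1988). For such a graph on $N$ vertices and any vectors $v_i$ in a Hilbert space, the spectral gap gives

$$\frac{1-\lambda}{N^2}\sum_{i,j}\|v_i-v_j\|^2\le\max_{i\sim j}\|v_i-v_j\|^2. \tag{6}$$

Let $\rho$ be the graph distance multiplied by $R^-(P,Q)/2>0$. Take the sources $S_i=S_i^n$ of Lemma 11, with $n$ so large that the error there is below both $1$ and $R^-(P,Q)/2$. Theorem 6(ii) has two consequences.

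- If $i\sim j$, then $(P,Q)\succeq(S_i,S_j)$. So $D(S_i,S_j)\le C\,D(P,Q)$.
- If $\rho(i,j)>R^+(P',Q')+1$, then $(S_i,S_j)\succeq(P',Q')$. So $D(S_i,S_j)\ge D(P',Q')/C$.

The degree is fixed, so the second case covers a fraction $1-o(1)$ of all pairs as $N\to\infty$. Write $D(S_i,S_j)=\|v_i-v_j\|^2$ and apply (6):

$$(1-\lambda)(1-o(1))\,D(P',Q')/C\le C\,D(P,Q).$$

Let $N\to\infty$ and then $\lambda\to0$. For the last assertion, let $Q\to P$ among binary i.i.d. sources. ∎

**Corollary 14** *Let $K$ be a real kernel on regular pairs that is pd on each graph. Suppose that $(P,Q)\succeq(P',Q')$ implies $K(P',Q')\ge K(P,Q)$. Then $K(P,Q)=a+b\,\mathbf 1\{P=Q\}$ for constants $a,b$.*

**Proof** All pairs $(P,P)$ are equivalent, because a channel can ignore its input and generate any source. So $K(P,P)=\kappa$ is constant. Apply Theorem 13 to $D=\kappa-K$ with $C=1$. ∎

As $k\to\infty$, the $k$-th order JS kernel of Martins et al. (2009) tends to $\ln2\cdot\mathbf 1\{P=Q\}$. By Corollary 14, every kernel obeying finite-state data processing is degenerate in this same way.

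### 5.3 Invariant Kernels

One may ask less of a kernel, namely that it be unchanged by processing that can be undone. In this subsection pairs need not be regular, and alphabets are finite subsets of a fixed infinite set.

**Definition 15** *A real kernel $K$ on the set of all sources is* invariant *if it takes equal values on equivalent pairs. It is* continuous *if, for sources with letters in any fixed finite set, it is continuous in the two laws of $(X_1,X_2)$.*

For distributions, the analogous conditions hold for the JS kernel and for many others (Hein and Bousquet, 2005).

**Theorem 16** *Every continuous invariant pd kernel on the set of all sources is constant.*

The proof, in Appendix B, does not use Theorem 1. Applying the theorem to $e^{-D}$ shows that a continuous invariant nd kernel $D$ vanishing on the diagonal is zero.

### 5.4 What Remains Possible

The triangle inequality alone is no obstacle. Write $P(\gamma)$ for the product of the transition probabilities along a closed path $\gamma$ of length $|\gamma|$. Letting $s\to\pm\infty$ in (2) gives

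$$R^+(P,Q)=\max_\gamma\frac{|\ln P(\gamma)-\ln Q(\gamma)|}{|\gamma|}.$$

This is a continuous monotone metric on each graph.

Kernels exist under a weaker form of invariance. On a fixed graph, for $0<z<1$, the logarithm of the weighted zeta function,

$$-\ln\det(I-zA_{1/2})=\sum_\gamma\frac{z^{|\gamma|}}{|\gamma|}\sqrt{P(\gamma)Q(\gamma)},$$

is pd. Its feature map is injective, since equal path weights force $R^+=0$. It is unchanged by sliding-block recodings that have a sliding-block inverse, because these preserve periodic orbits and their weights (Parry and Tuncel, 1982). By Corollary 14, it is not monotone.

## 6. Conclusions

For Markov sources on a common graph, finite-state data processing is governed by the Rényi rates. Every continuous monotone divergence is a function of these rates. Among $C^2$ $f$-divergences, exactly the mixtures of Tsallis relative entropies extend to this setting. No kernel other than an equality test obeys data processing, and no nonconstant continuous kernel on all sources is invariant.

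By restriction, any such kernel on a larger class of processes, such as hidden Markov models, degenerates on the Markov sources in that class. A useful continuous kernel must therefore depend on how a process is presented, as the $k$-th order kernels do through their window.

Two questions remain open. Theorem 6 does not decide exact simulation when the rates are ordered without a uniform gap. Its proof also uses an observable skeleton, so it does not cover hidden Markov inputs.

## Appendix A. Proof of Lemma 5

Write $\psi_n$ for the function $\psi$ of the experiment $\mathbf p_n^{uv}$, where the type may vary with $n$. For $\alpha\in H$,

$$\psi_n(\alpha)=\ln A_\alpha^n(u,v)-\sum_\theta\alpha_\theta\ln P_\theta^n(u,v).$$

Below, $\|\alpha\|=\|\alpha\|_1\ge1$, and implied constants depend only on $\mathbf P$. The nonzero entries of $P_\theta^n$ are bounded below, so the last sum is $O(\|\alpha\|)$.

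The nonzero entries of $A_\alpha$, and hence its spectral radius, are $e^{O(\|\alpha\|)}$. Its right Perron vector $\xi$ satisfies $e^{\Psi(\alpha)}\xi(x)\ge A_\alpha(x,y)\xi(y)$. By irreducibility, all ratios $\xi(x)/\xi(y)$ are $e^{O(\|\alpha\|)}$. Therefore, uniformly in $j$,

$$\sum_yA_\alpha^j(u,y)=e^{j\Psi(\alpha)+O(\|\alpha\|)}.$$

This bounds $A_\alpha^n(u,v)$ from above.

By the cyclic decomposition of the graph, there is a fixed $n_0$ such that every state reachable from $u$ in $n-n_0$ steps is joined to $v$ by a path of length $n_0$. So $A_\alpha^n(u,v)\ge e^{-O(\|\alpha\|)}\sum_yA_\alpha^{n-n_0}(u,y)$. Together, these estimates give

$$|\psi_n(\alpha)/n-\Psi(\alpha)|=O(\|\alpha\|/n). \tag{7}$$

If $\alpha\in\mathcal A$ and $|w(\alpha)|\ge1$, then $\|\alpha\|\le3|w(\alpha)|$ by (1), and (7) gives the claim.

The remaining $\alpha\in\mathcal A$ lie in the compact convex set $\{\alpha\in H:\|\alpha\|\le3\}$. By (7), the differentiable convex functions $\psi_n/n$ converge pointwise on $H$ to the differentiable function $\Psi$. Their gradients therefore converge uniformly on this set (Rockafellar, 1970, Theorem 25.7). All these functions vanish at the unit vectors. By (1), $|\psi_n(\alpha)/n-\Psi(\alpha)|=o(1)\,|w(\alpha)|$ uniformly. ∎

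## Appendix B. Proof of Theorem 16

All pairs $(P,P)$ are equivalent, so $K$ takes one value $\kappa$ on them. All pairs with disjoint alphabets are also equivalent, since a channel identifies the source from one letter. Let $c$ be the value of $K$ on these.

We show that $K(P,Q)=c$ whenever $P\ne Q$ have strictly positive transition matrices on one alphabet $A$. Such pairs are dense in the sense of Definition 15, so the theorem follows.

The idea is to pack long bridges into single letters, and then make these letters private to each source a few at a time. The averaging over fresh letters in Step 2 is borrowed from the representation theory of the infinite symmetric group (Lieberman, 1972; Olshanski, 1985).

**Step 1: Packing the bridges.** Fix $n$, and number the types $e=1,\dots,E$, where $E=|A|^2$. Let $p^e$ and $q^e$ be the bridge laws under $P$ and $Q$. Put $B_e=\{x:p^e(x)\ge q^e(x)\}$ and

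$$\varepsilon_n=\max_e\big(p^e(B_e^c)+q^e(B_e)\big)\le\max_e\sum_x\sqrt{p^e(x)q^e(x)}.$$

Since $R_{1/2}(P,Q)>0$, Lemma 5 gives $\varepsilon_n\to0$.

Fix an integer $J$ and an offset $\omega\in(0,1)$. The points $(k+\omega)/J$, for $0\le k<J$, cut $[0,1]$ into intervals of lengths $\gamma_0,\dots,\gamma_J$.

Give a bridge $x$ of type $e$ the *label* $\ell=(e,x,k)$, where $k$ is drawn independently with probability $\gamma_k$. Emit this label as the $n$ letters $(\ell,1),\dots,(\ell,n)$, and start the output at a uniformly random phase. This turns $P$ and $Q$ into sources $\tilde P$ and $\tilde Q$. Both the packing and its inverse are finite-state channels with finite delay. Hence $K(\tilde P,\tilde Q)=K(P,Q)$.

Partition the labels into *plus cells* $\{e\}\times B_e\times\{k\}$ and *minus cells* $\{e\}\times B_e^c\times\{k\}$. Order the cells by $e$, then by $k$, with plus before minus. Let $U_i$ be the union of the first $i$ cells, for $0\le i\le I$, where $I$ is the number of cells.

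**Step 2: Orthogonal increments.** For $j\ge1$, obtain $P_{i,j}$ from $\tilde P$ by renaming every label $\ell\notin U_i$ as a fresh label $\ell^{(j)}$ of the same type. Define $Q_{i,j}$ in the same way, and put

$$h(i)=K(P_{i,1},Q_{i,2}),\qquad G_P(i)=K(P_{i,1},P_{i,2}),\qquad G_Q(i)=K(Q_{i,1},Q_{i,2}).$$

Then $h(0)=G_P(0)=G_Q(0)=c$, $h(I)=K(P,Q)$, and $G_P(I)=G_Q(I)=\kappa$.

If $j\ne j'$, the sources $P_{i,j}$ and $Q_{i',j'}$ share only the labels in $U_{\min(i,i')}$. After a bijective renaming of letters, invariance gives

$$K(P_{i,j},Q_{i',j'})=h(\min(i,i')).$$

The same holds for two copies of $P$, with $G_P$, and for two copies of $Q$, with $G_Q$.

Let $\Phi$ be a feature map for $K$. For fixed $i$, the vectors $\Phi(P_{i,j})$ have squared norm $\kappa$ and equal pairwise inner products. Their Cesàro averages over $j$ therefore converge to a vector $a_i$. Define $b_i$ likewise from $Q$. Terms with $j=j'$ vanish in the limit, so

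$$\langle a_i,b_{i'}\rangle=h(\min(i,i')),\quad\langle a_i,a_{i'}\rangle=G_P(\min(i,i')),\quad\langle b_i,b_{i'}\rangle=G_Q(\min(i,i')).$$

Write $\Delta_iG=G(i)-G(i-1)$. Then $\Delta_iG_P=\|a_i-a_{i-1}\|^2$, $\Delta_iG_Q=\|b_i-b_{i-1}\|^2$, and $\Delta_ih=\langle a_i-a_{i-1},b_i-b_{i-1}\rangle$. Hence

$$|\Delta_ih|\le\sqrt{\Delta_iG_P\,\Delta_iG_Q}.$$

Let $\Sigma_P$ be the sum of $\Delta_iG_P$ over the minus cells, and $\Sigma_Q$ the sum of $\Delta_iG_Q$ over the plus cells. Applying the Cauchy-Schwarz inequality to each kind of cell gives

$$|K(P,Q)-c|\le\sqrt{\kappa-c}\,\big(\sqrt{\Sigma_P}+\sqrt{\Sigma_Q}\big). \tag{8}$$

**Step 3: Reduction to one parameter.** Let $t_e$ be the probability under $\tilde P$ that a label of type $e$ lies in $U_i$. Consider the simpler pair with the same skeleton and three labels per type: one shared, with probability $t_e$, and one private to each source.

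This pair is equivalent to $(P_{i,1},P_{i,2})$. In one direction, merge the labels of each kind. In the other, resample the label from its conditional law given its type and kind. For shared labels, this law is the same under both sources.

By the ordering of the cells, $(t_e)$ has the form $(1,\dots,1,t,0,\dots,0)$. It is thus determined by $y=\sum_et_e\in[0,E]$. So $G_P(i)=g_P(y)$ for a function $g_P$ on $[0,E]$ that does not depend on $J$ or $\omega$.

The simpler pairs use a fixed finite alphabet, so $g_P$ is continuous. Its increments along arbitrarily fine grids are nonnegative, so it is nondecreasing. Thus $dg_P$ is a measure without atoms, of total mass $\kappa-c$. The same statements hold for the function $g_Q$ defined from $\tilde Q$.

**Step 4: Averaging over the offset.** In $[e-1,e]$, the minus cells occupy the last fraction $p^e(B_e^c)\le\varepsilon_n$ of each grid interval. The sum $\Sigma_P$ is the $dg_P$-measure of the union of these pieces.

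Let $\omega$ be uniform on $(0,1)$. A point at distance more than $1/J$ from the integers lies in this union with probability at most $\varepsilon_n$. The remaining points have $dg_P$-measure $o(1)$ as $J\to\infty$. Hence

$$\mathbb E\,\Sigma_P\le\varepsilon_n(\kappa-c)+o(1).$$

Under $\tilde Q$, the plus cells occupy the first fraction $q^e(B_e)\le\varepsilon_n$ of each interval, so $\Sigma_Q$ satisfies the same bound.

Take expectations in (8), use the concavity of the square root, and let $J\to\infty$ with $n$ fixed. This gives

$$|K(P,Q)-c|\le2(\kappa-c)\sqrt{\varepsilon_n}.$$

Letting $n\to\infty$ yields $K(P,Q)=c$. ∎
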